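\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,booktabs,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\numberwithin{theorem}{section}
\numberwithin{proposition}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbeta}{\bm\beta}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\tX}{\widetilde{\mathbf{X}}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bOm}{\bm\Omega}
\newcommand{\bSig}{\bm\Sigma}
\newcommand{\bLam}{\bm\Lambda}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
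\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\title{Logistic Regression for Matrix Masked Data without a Covariate Model:
How Many Columns Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matrix masking with added noise leaves an analyst with noisy first and second moments of the collected columns. The existing logistic regression method for such data compensates by assuming Gaussian mixture covariates. We ask how many columns must be collected for no covariate model to be needed. The answer is governed by the additive structure of the set $S\subset\R^p$ of possible covariate values. If $\kappa$ is the least number such that $S\subseteq A+B$ with $|A|,|B|\le\kappa$, then the minimal number of columns lies between $\sqrt{2\kappa}-3/2$ and $5\sqrt{(p+1)\kappa}$. For a grid of $N$ covariate patterns this is about $N^{1/4}$, whereas full efficiency requires order $N^{1/2}$. For continuous covariates, no fixed set of columns suffices. We construct an asymptotically normal estimator with mask-invariant standard errors. On grids, we determine the best asymptotic variance, up to constants, as a function of the number of columns and the noise level.
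\end{abstract}

\section{Introduction}

A privacy-protected study has to decide what to collect before anyone has seen the data. When the raw records are never held by any party, that decision also determines which models can be fitted later. Here we study what must be collected, under matrix masking and noise addition, for logistic regression to remain valid whatever the distribution of the covariates.

Random orthogonal masking \citep{ting} mixes the rows of a data matrix and keeps its means and covariances. It can be carried out without a trusted data manager \citep{ding20}, and it gives differential privacy when combined with Gaussian noise \citep{ding22}. \citet{nghiem} call the combination the TM$^2$+Noise scheme and give the first valid logistic regression method for it. Extending an identity of \citet{haggstrom}, they recover the logistic slope from a corrected least squares fit. This requires the covariates of interest to be Gaussian given the response and the confounders. They note that the binary covariates in their application violate this assumption, and that the coefficients of the confounders are not recovered. They also observe that a multinomial response would require extra indicator columns to be formed before masking.

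That last observation raises a question. If participants may submit any functions of their own records as columns, how many columns does it take to dispense with the covariate model? With $N$ possible covariate patterns, the known exact summary for logistic regression is the table of $2N$ counts \citep[Section 7.3]{wong}. A Gram matrix needs order $\sqrt N$ columns to hold this table. Smaller summaries based on polynomials \citep{huggins}, histograms \citep{whitaker} or matched moments \citep{limpoco} give approximate fits. The known lower bounds for logistic summaries \citep{munteanu,dexter} concern approximating the loss function on a worst-case data set, which is a different task from estimating the coefficient of a correct model.

In this paper, we answer the question for every set of covariate values, up to a factor of order $\sqrt p$. The full table is unnecessary. If every covariate vector is written as $x=a+b$, then it is enough to tabulate the cases by $a$ and the controls by $b$. Our main result is a converse: for almost every coefficient vector, any release with $d$ columns can use only those individuals whose covariates lie in one sumset $A+B$ with $|A|,|B|\le\binom{d+2}{2}$. Together these facts give a fourth-root law on grids, with matching bounds on the asymptotic variance.

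Several ingredients are borrowed. Exponentially weighted estimating functions for logistic models appear in boosting \citep{friedman} and in doubly robust estimation \citep{tan}. \citet{ray} also replace the score by another estimating equation to avoid a covariate model, in a missing data problem. Covering a set by a small sumset was studied by \citet{erdos}. Bounding the number of leading exponents by a dimension is a standard fact about valuations \citep{kaveh}. To our knowledge, the link between sumsets and the identification of logistic coefficients is new.

\section{Notation and setup of the TM$^2$+Noise scheme with derived columns}

The records $(\bX_i,y_i)$, $i=1,\ldots,n$, are independent copies of $(\bX,y)$. The row vector $\bX\in\R^p$ has an unknown law $Q$, and $y\in\{0,1\}$ follows
\begin{equation}\label{eq:model}
P(y=1\mid\bX=x)=\pi_{\bbeta}(x)=\frac{1}{1+\exp(-\tilde x\bbeta)},\qquad
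\tilde x=(1,x),\quad \bbeta=(\beta_0,\bbeta_1^\top)^\top .
\end{equation}
The coordinates of $\tilde x$ are indexed by $0,\ldots,p$. We write $P_{\bbeta,Q}$ for the law of a record.

A \emph{coding of width $d$} is a measurable rule $\psi$ by which individual $i$ forms a row $\bW_i^*=\psi(\bX_i,y_i)\in\R^d$ with $\|\bW_i^*\|\le1$. The rule may use private random numbers. It is the same for everyone and does not change with $n$. The analyst receives
\begin{equation}\label{eq:release}
\bW=\bM\bW^*+\sigma\bU,
\end{equation}
where $\bW^*$ has rows $\bW_i^*$, the mask $\bM$ is uniform on the orthogonal matrices with $\bM\mathbf 1_n=\mathbf 1_n$, and $\bU$ has independent $N(0,1)$ entries. These three matrices are independent, and $\sigma$ is known. Any bounded coding, with any positive noise variances for its columns, can be put in this form by rescaling. The bound on the rows makes $\sigma$ comparable across widths: for $\varepsilon<1$, any $\sigma>2\sqrt{2\log(1.25/\delta)}/\varepsilon$ gives $(\varepsilon,\delta)$-differential privacy for every $d$ \citep[Theorem A.1]{dwork}.

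We use the following conditions throughout.
\begin{condition}\label{c1}
The vector $\bbeta$ lies in the interior of a known compact set $\Theta\subset\R^{p+1}$.
\end{condition}
\begin{condition}\label{c2}
The law $Q$ is concentrated on a known set $S\subseteq\R^p$, and $E(\tX^\top\tX)$ is finite and nonsingular.
\end{condition}
In particular, $S$ is not contained in a hyperplane. For $H\subseteq\R^p$, define the \emph{basis number}
\[
\kappa(H)=\min\{k:\ H\subseteq A+B\ \text{ for some }A,B\subset\R^p\text{ with }|A|,|B|\le k\},
\]
where $A+B=\{a+b:a\in A,\,b\in B\}$. Clearly $|H|\le\kappa(H)^2$ and $\kappa(H\cup H')\le\kappa(H)+\kappa(H')$.

Two pairs $(\bbeta,Q)$ and $(\bbeta',Q')$ are \emph{inseparable} if, whenever $\sigma$ is bounded away from zero, the total variation distance between their releases has limit superior less than one. If also $\bbeta_1\ne\bbeta_1'$, no estimator of the slope is consistent under both.

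For fixed $\sigma>0$, an estimator $\hat\bbeta$ is \emph{regular with covariance $\bSig$} at $(\bbeta,Q)$ if
\[
\sqrt n\,(\hat\bbeta-\bbeta-h/\sqrt n)\xrightarrow{d}N(0,\bSig)
\quad\text{under }\big(\bbeta+h/\sqrt n,\ (1+g/\sqrt n)Q\big)
\]
for every $h\in\R^{p+1}$ and every bounded $g$ with $E_Qg=0$. Finally,
\[
\cI_H=E\big[1_H(\bX)\,\pi_{\bbeta}(\bX)\{1-\pi_{\bbeta}(\bX)\}\,\tX^\top\tX\big]
\]
is the Fisher information in the raw records of the individuals with $\bX\in H$.

\section{Methodology}

\subsection{Estimating equations from a sumset}

Let $H\subseteq S$ be finite with $H\subseteq A+B$ for finite sets $A$ and $B$. Fix a decomposition $x=a(x)+b(x)$, with $a(x)\in A$ and $b(x)\in B$, for every $x\in H$. The main case is $H=S$. Define
\begin{equation}\label{eq:m}
w(x,y;\bbeta)=y\,e^{-a(x)\bbeta_1}-(1-y)\,e^{\beta_0+b(x)\bbeta_1},\qquad
\bm m(x,y;\bbeta)=1_H(x)\,\tilde x^\top w(x,y;\bbeta).
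\end{equation}

\begin{proposition}\label{prop:unbiased}
Suppose that $E\{1_H(\bX)\tX^\top\tX\}$ is nonsingular. Then the true $\bbeta$ is the only zero of $\bbeta'\mapsto E\,\bm m(\bX,y;\bbeta')$. The derivative at that zero is $-\bD$, where
$\bD=E\{1_H(\bX)\pi_{\bbeta}(\bX)e^{-a(\bX)\bbeta_1}\tX^\top\tX\}$ is positive definite.
\end{proposition}
The proof is in Appendix~\ref{app:upper}. The weight $w$ depends on a record only through its \emph{label}, which is $(1,a(x))$ for a case and $(0,b(x))$ for a control. There are $|A|+|B|$ labels. The totals of $\tilde x$ within each label therefore determine the estimating equations at every $\bbeta$.

\subsection{An estimator and standard errors that are invariant to the mask}\label{sec:est}

We now store these totals in a Gram matrix. Choose $J$ and $K$ with $JK\ge|A|+|B|$, and place the labels in distinct cells of a $J\times K$ array. Let $w_{jk}(\bbeta)$ be the weight of the label in cell $(j,k)$, or zero if the cell is empty. Choose bases $u_1,\ldots,u_J$ of $\R^J$ and $v_1,\ldots,v_K$ of $\R^K$, written as rows. A record with $x\notin H$ is coded as zero. A record with $x\in H$ whose label is in cell $(j,k)$ is coded as
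\begin{equation}\label{eq:coding}
\psi(x,y)=(\tilde x_0u_j,\ldots,\tilde x_pu_j,\ \tilde x_0v_k,\ldots,\tilde x_pv_k),
\end{equation}
with the bases scaled so that $\|\psi\|\le1$. The width is $(p+1)(J+K)$.

Divide any row $z$ of this width into blocks $(\bL_0,\ldots,\bL_p,\bR_0,\ldots,\bR_p)$ as in \eqref{eq:coding}. Let $\bT(\bbeta)$ be the unique $J\times K$ matrix with $u_j\bT(\bbeta)v_k^\top=w_{jk}(\bbeta)$ for all $j,k$. Let $\bLam_r(\bbeta)$ be the symmetric matrix with
\[
z\,\bLam_r(\bbeta)\,z^\top=\bL_r\bT(\bbeta)\bR_0^\top,\qquad r=0,\ldots,p .
\]
At $z=\psi(x,y)$, this quadratic form equals the $r$th component of \eqref{eq:m}. We estimate $\bG=E(\bW_1^{*\top}\bW_1^*)$ by $\hat\bG=n^{-1}\bW^\top\bW-\sigma^2\bI$, and set
\begin{equation}\label{eq:estimator}
\hat m_r(\bbeta)=\tr\{\bLam_r(\bbeta)\hat\bG\},\qquad
\hat\bbeta\in\arg\min_{\bbeta\in\Theta}\|\hat{\bm m}(\bbeta)\| .
\end{equation}
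This estimator uses only the first $(p+1)J+K$ columns. The other columns provide its standard errors.

A row-by-row sandwich formula would involve fourth moments, which the mask does not preserve. We use instead the matrix $\bOm$ with entries
\begin{equation}\label{eq:Omega}
\Omega_{rr'}=E\{1_H(\bX)\tilde X_r\tilde X_{r'}w^2\}
+4\sigma^2\tr(\bLam_r\bLam_{r'}\bG)+\sigma^4\|\bT\|_F^2\,1\{r=r'\}.
\end{equation}
The first term is the mean of $\bL_r\bT_2\bR_{r'}^\top$ at $z=\bW_1^*$, where $u_j\bT_2v_k^\top=w_{jk}^2$. Thus $\bOm$ is a known function of $(\bbeta,\bG)$. Let $\hat\bOm$ be its value at $(\hat\bbeta,\hat\bG)$, and let $\hat\bD=-\nabla\hat{\bm m}(\hat\bbeta)$.

\begin{theorem}\label{thm:normal}
Suppose that $E\{1_H(\bX)\tX^\top\tX\}$ is nonsingular and $\sigma^4/n\to0$. Then $\hat\bbeta$ is consistent and
\[
\sqrt n\,\hat\bOm^{-1/2}\hat\bD\,(\hat\bbeta-\bbeta)\xrightarrow{d}N(0,\bI).
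\]
For fixed $\sigma$, the estimator is regular with covariance $\bD^{-1}\bOm\bD^{-1}$.
\end{theorem}
The proof is in Appendix~\ref{app:upper}. Wald intervals follow from the covariance estimate $n^{-1}\hat\bD^{-1}\hat\bOm\hat\bD^{-\top}$. The condition on the noise is the same as in \citet{nghiem}.

\subsection{Limits of an arbitrary coding}

For a coding of width $d$, let $\cV$ be the linear span of the constant function and the functions
\[
(x,y)\mapsto E(W^*_{1j}\mid x,y),\qquad (x,y)\mapsto E(W^*_{1j}W^*_{1k}\mid x,y).
\]
These are the functions whose means the release estimates, and $\dim\cV\le\binom{d+2}{2}$. A function $f$ has mean zero under $P_{\bbeta,Q}$ for every $Q$ on $S$ exactly when
\begin{equation}\label{eq:unbiased}
e^{\tilde x\bbeta}f(x,1)+f(x,0)=0\qquad\text{for all }x\in S .
\end{equation}
The next lemma, proved in Appendix~\ref{app:sumset}, shows that such functions are supported on a small sumset. It is the key step of the paper.

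\begin{lemma}\label{lem:sumset}
Let $S$ be any subset of $\R^p$, and let $\cV$ be any finite-dimensional space of real functions on $S\times\{0,1\}$. There are a finite set $H\subseteq S$ and a closed Lebesgue null set $\cN\subset\R^{p+1}$ with the following properties, where $\cV_H$ denotes the functions in $\cV$ that vanish outside $H\times\{0,1\}$.
\begin{enumerate}
\item[(i)] If $\bbeta\notin\cN$ and $f\in\cV$ satisfies \eqref{eq:unbiased}, then $f\in\cV_H$.
\item[(ii)] $\kappa(H)\le\dim\cV_H$.
\end{enumerate}
\end{lemma}

This restriction on estimating equations carries over to estimators of any form.

\begin{theorem}\label{thm:info}
Fix a coding of width $d$ and a covariate law $Q$. There are a set $H$ with $\kappa(H)\le\binom{d+2}{2}$ and a closed null set $\cN$, depending on $Q$ only through its null sets, such that the following hold for $\bbeta\notin\cN$.
\begin{enumerate}
\item[(a)] If some estimator is regular with covariance $\bSig$ at $(\bbeta,Q)$, then $\cI_H$ is nonsingular and
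\[
\bSig\succeq\max\left\{1,\ \frac{\sigma^4}{(5+\sigma^2)\,Q(H)}\right\}\cI_H^{-1}.
\]
\item[(b)] Suppose that $Q(H)=0$, as happens whenever $Q$ has no atoms. Then for every $\bbeta'$ close enough to $\bbeta$ there is a law $Q'$ such that $(\bbeta,Q)$ and $(\bbeta',Q')$ are inseparable. Moreover, $\sup|dQ'/dQ-1|\to0$ as $\bbeta'\to\bbeta$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:info}. By part (a), a release with $d$ columns is worth no more than the raw records from about $d^4/4$ covariate patterns, however small the noise. Part (b) applies in particular to Gaussian mixtures. For continuous covariates, no fixed set of extra columns can replace a covariate model such as that of \citet{nghiem}.

\subsection{The minimal number of columns}

Fix a sequence of noise levels that is bounded away from zero and satisfies $\sigma^4/n\to0$. Let $d^*(S)$ be the least width of a coding for which some estimator of $\bbeta_1$ is consistent under every $(\bbeta,Q)$ satisfying Conditions~\ref{c1}--\ref{c2}.

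\begin{theorem}\label{thm:width}
If $S$ is finite, then
\[
\sqrt{2\kappa(S)}-\tfrac32\ <\ d^*(S)\ \le\ 5\sqrt{(p+1)\,\kappa(S)} .
\]
If $S$ is infinite, then $d^*(S)=\infty$.
\end{theorem}

On a grid we can also determine the price of using fewer columns, when every covariate pattern is about equally likely.

\begin{theorem}\label{thm:grid}
Let $S=\{0,\frac1{\ell-1},\ldots,1\}^p$ with $\ell\ge2$, and let $N=\ell^p$. Suppose that $c_0^{-1}\le N\,Q(\{x\})\le c_0$ for all $x\in S$, that $0<\sigma\le\sigma_1$, and that $d\ge2^{p+2}(p+1)$. Put
\[
q=\min(1,\,d^4/N),\qquad v=q^{-1}+\sigma^4q^{-2}.
\]
There are $c_1,c_2>0$, depending only on $(p,\Theta,c_0,\sigma_1)$, such that the following hold.
\begin{enumerate}
\item[(a)] For every coding of width at most $d$ and almost every $\bbeta$, every regular estimator has $\bSig\succeq c_1v\,\bI$.
\item[(b)] There is a coding of the form \eqref{eq:coding} of width at most $d$, depending only on $(p,\ell,d)$, for which the estimator \eqref{eq:estimator} has $\bSig\preceq c_2v\,\bI$ at every $\bbeta$.
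\end{enumerate}
\end{theorem}
Thus, at a fixed noise level, order $N^{1/4}$ columns keep the variance within a constant factor of the raw-data variance, uniformly in $N$. With fewer columns the variance grows like $N^2/d^8$. Removing the constant factor altogether requires as many moments as there are covariate patterns.

\begin{proposition}\label{prop:eff}
Let $|S|=N$, let $Q$ charge every point of $S$, and fix a coding with $\binom{d+2}{2}\le N$. For almost every $\bbeta$, there are $h\ne0$ and $\eta>0$, not depending on $\sigma$, such that every regular estimator has $h^\top\bSig h\ge(1+\eta)\,h^\top\cI_S^{-1}h$.
\end{proposition}
These three results are proved in Appendices~\ref{app:width}--\ref{app:eff}.

\section{Examples}

\paragraph{Grids.} If $S$ is a product of arithmetic progressions with $N$ points in total, then $\sqrt N\le\kappa(S)\le2\sqrt N$. For the upper bound, write $N=N_1\ell N_2$, where $N_1$ counts the patterns of the first few coordinates, the next coordinate has $\ell$ levels, and $N_1\le\sqrt N<N_1\ell$. Put $r=\lceil\sqrt N/N_1\rceil\le\ell$. Let $a(x)$ record the first coordinates and the remainder of the next level modulo $r$, and let $b(x)=x-a(x)$. Then $|A|\le N_1r\le2\sqrt N$ and $|B|\le\lceil\ell/r\rceil N_2\le2\sqrt N$.

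Hence $d^*(S)$ is $N^{1/4}$ up to a factor of order $\sqrt p$. For $p$ binary covariates it is $2^{p/4+O(\log p)}$. Table~\ref{tab} evaluates the bounds.

\begin{table}[ht]
\centering
\caption{Numbers of columns for $p$ binary covariates, where $\kappa(S)=2^{p/2}$. The necessary widths solve $\binom{d+2}{2}\ge\kappa(S)$ and $\binom{d+2}{2}>2^p$. The sufficient width is $(p+1)J+K$.}\label{tab}
\begin{tabular}{rrrcr}
\toprule
 & \multicolumn{3}{c}{Consistency} & Full efficiency\\
\cmidrule(lr){2-4}\cmidrule(lr){5-5}
$p$ & Necessary & Sufficient & $(J,K)$ & Necessary\\
\midrule
16 & 22 & 188 & $(5,103)$ & 361\\
20 & 44 & 415 & $(10,205)$ & 1447\\
30 & 255 & 2851 & $(46,1425)$ & 46340\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A transformed covariate.} The width depends on the values in $S$ and not only on their number. For $S=\{1,\ldots,\ell\}$ it is of order $\ell^{1/4}$. For $S=\{\log1,\ldots,\log\ell\}$, the logarithms of the primes up to $\ell$ are linearly independent over the rationals and lie in the rational span of $A\cup B$. So $\kappa(S)$ lies between half the number of these primes and $\ell$, and $d^*(S)=\ell^{1/2-o(1)}$.

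\paragraph{The hypertension design and confounders.} \citet{nghiem} regress hypertension on gender, race and age, with ages from 18 to 88. Suppose that age is recorded in whole years. Let $a(x)$ record gender, race and $(\text{age}-18)$ modulo 4, so that $|A|=16$ and $|B|=18$. With $(J,K)=(3,12)$, Theorem~\ref{thm:normal} gives consistent estimates from 24 columns and valid intervals from 60, with no Gaussian assumption.

In their conditional mixture model, $y$ follows a logistic model in the confounders $\mathbf Z$ with slope $\bm\gamma_1$. The confounder coefficient is $\bbeta_2=\bm\gamma_1-\mathbf C\bbeta_1$, where $\mathbf C$ is the coefficient of $\mathbf Z$ in the linear regression of $\bX$ on $(1,y,\mathbf Z)$. Their release already estimates $\mathbf C$ and $\bbeta_1$ through its first two moments. If $\mathbf Z$ takes finitely many values, appending the coding \eqref{eq:coding} of $(\mathbf Z,y)$ therefore gives a consistent estimator of $\bbeta_2$.

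\section{Conclusion}

Logistic regression can be fitted to matrix masked data without a covariate model exactly when the covariates take finitely many values. The number of columns required is the square root of the basis number of those values, up to a factor of order $\sqrt p$. The identification argument uses only the dimension of $\cV$, so it also applies to unmasked summaries: $2(p+1)\kappa(S)$ population means identify the slope, and fewer than $\kappa(S)-1$ do not.

The factor $\sqrt{p+1}$ in Theorem~\ref{thm:width} remains to be closed. Our results are also asymptotic in $n$ for a fixed coding, and we have not studied finite-sample performance. They do not rule out approximate codings, such as the polynomials of \citet{huggins}, whose bias is small at a given $n$ and vanishes when the coding changes with $n$.

\appendix
\section{Appendix}

\subsection{Proofs of Proposition~\ref{prop:unbiased} and Theorem~\ref{thm:normal}}\label{app:upper}

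Since $\pi_{\bbeta}=(1-\pi_{\bbeta})e^{\tilde x\bbeta}$ and $x=a(x)+b(x)$, for $x\in H$ we have
\[
E\{w(\bX,y;\bbeta')\mid\bX=x\}
=e^{-a(x)\bbeta_1'}\{1-\pi_{\bbeta}(x)\}\big(e^{\tilde x\bbeta}-e^{\tilde x\bbeta'}\big).
\]
This has the sign of $\tilde x(\bbeta-\bbeta')$. Hence $E\,\bm m(\bX,y;\bbeta)=0$, while $(\bbeta-\bbeta')^\top E\,\bm m(\bX,y;\bbeta')>0$ for $\bbeta'\ne\bbeta$. Differentiating at $\bbeta'=\bbeta$ gives $-\bD$, which proves the proposition.

To include regularity, we prove the theorem under any sequence $\bbeta_n\to\bbeta$ and $Q_n\to Q$ in total variation, centering at $\bbeta_n$. The matrix $\bM^\top\bU$ is standard Gaussian and independent of $(\bM,\bW^*)$. So $\bW^\top\bW$ is distributed as $\sum_i\bY_i^\top\bY_i$, with independent rows $\bY_i=\bW_i^*+\sigma\bU_i$. Each entry of $\hat\bG$ has variance $O\{(1+\sigma^4)/n\}$, and $E\hat\bG\to\bG$. Thus $\hat\bG\to\bG$ in probability.

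The $\bLam_r$ are smooth, so $\hat{\bm m}$ and its derivative converge uniformly on $\Theta$ to $E\,\bm m(\bX,y;\cdot)$ and its derivative. Proposition~\ref{prop:unbiased} gives $\hat\bbeta\to\bbeta$ and $\hat\bD\to\bD$ in probability. With probability tending to one, $\hat\bbeta$ is an interior minimizer and $\hat\bD$ is invertible, so that $\hat{\bm m}(\hat\bbeta)=0$. The mean value theorem then gives
\begin{equation}\label{eq:linear}
\{\bD+o_p(1)\}(\hat\bbeta-\bbeta_n)=\hat{\bm m}(\bbeta_n).
\end{equation}

By construction, $\tr\bLam_r=0$ and $\tr(\bLam_r\bLam_{r'})=\frac12\|\bT\|_F^21\{r=r'\}$. Therefore $\hat m_r(\bbeta_n)$ is the average over $i$ of
\[
\bY_i\bLam_r\bY_i^\top=m_r(\bX_i,y_i;\bbeta_n)+2\sigma\bW_i^*\bLam_r\bU_i^\top+\sigma^2\bU_i\bLam_r\bU_i^\top .
\]
The three terms have mean zero and are mutually uncorrelated, also across different $r$. Their covariances are the three terms of \eqref{eq:Omega}, evaluated at $(\bbeta_n,Q_n)$. The total covariance is thus $\bOm+o(1+\sigma^4)$.

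In \eqref{eq:Omega}, the first term is positive definite, the second is positive semidefinite, and $\bT\ne0$. So all eigenvalues of $\bOm$ are of exact order $1+\sigma^4$. The summands have fourth moments $O(1+\sigma^8)$, and Lyapunov's theorem gives $\sqrt n\,\bOm^{-1/2}\hat{\bm m}(\bbeta_n)\to N(0,\bI)$. Finally, $\hat\bOm-\bOm=o_p(1+\sigma^4)$. Both claims follow from \eqref{eq:linear}.

\subsection{Proof of Lemma~\ref{lem:sumset}}\label{app:sumset}

Let $\mathcal R$ be the ring of finite sums $F(\bbeta)=\sum_u c_ue^{u\bbeta}$, with $c_u\in\R$ and row vectors $u\in\R^{p+1}$. Distinct exponentials are linearly independent, so the coefficients are unique. For $F\ne0$, let $\nu(F)$ be the lexicographically largest $u$ with $c_u\ne0$. Then $\nu(FF')=\nu(F)+\nu(F')$, and $\mathcal R$ is an integral domain. Elements with distinct values of $\nu$ are linearly independent over $\R$. Consequently,
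\begin{equation}\label{eq:count}
\nu\text{ takes at most $k$ values on a real subspace of $\mathcal R$ of dimension $k$.}
\end{equation}

\paragraph{Part (i).} Let $\phi=(\phi_1,\ldots,\phi_m)$ be a basis of $\cV$, and put
\[
\rho_x=e^{\tilde x\bbeta}\phi(x,1)+\phi(x,0)\in\mathcal R^m,\qquad x\in S .
\]
A function $f=\phi\alpha$, with $\alpha\in\R^m$, satisfies \eqref{eq:unbiased} exactly when $\rho_x(\bbeta)\alpha=0$ for all $x\in S$. Let $r$ be the rank of the rows $\{\rho_x\}$ over the fraction field of $\mathcal R$. Let $\Delta$ be a nonzero $r\times r$ minor, with $\Delta=1$ if $r=0$. By Cramer's rule, there are columns $\alpha_1,\ldots,\alpha_{m-r}\in\mathcal R^m$ that are annihilated by every $\rho_x$, and whose coordinates outside the columns of the minor form $\Delta\bI_{m-r}$.

Let $\cN=\{\Delta=0\}$. This set is closed and null because $\Delta$ is a nonzero analytic function. For $\bbeta\notin\cN$, the real rows $\rho_x(\bbeta)$ have rank at least $r$, and the vectors $\alpha_j(\bbeta)$ are independent. So these vectors span all solutions at $\bbeta$.

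Put $F_j(x,y)=\phi(x,y)\alpha_j\in\mathcal R$, so that
\begin{equation}\label{eq:F}
e^{\tilde x\bbeta}F_j(x,1)=-F_j(x,0)\quad\text{in }\mathcal R .
\end{equation}
Define $H=\{x\in S:F_j(x,1)\ne0\text{ for some }j\}$. For $x\notin H$, all the $F_j(x,y)$ are zero. This proves (i).

\paragraph{Part (ii).} Let $k=\dim\cV_H$, and let $H'$ be a finite subset of $H$. A real vector space is not a finite union of proper subspaces. So some real linear combination $F=\sum_jc_jF_j$ has $F(x,1)\ne0$ for all $x\in H'$. Collecting exponents gives a finite sum
\[
F(x,y)=\sum_uf_u(x,y)\,e^{u\bbeta},\qquad f_u\in\cV .
\]
Since $F(x,y)=0$ for $x\notin H$, every $f_u$ belongs to $\cV_H$. Expanding the $f_u$ in a basis of $\cV_H$ shows that all the elements $F(x,y)$ lie in one real subspace of $\mathcal R$ of dimension at most $k$. By \eqref{eq:count}, they have at most $k$ distinct leading exponents. By \eqref{eq:F},
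\[
\tilde x=\nu\{F(x,0)\}-\nu\{F(x,1)\},\qquad x\in H' .
\]
Let $A$ consist of these leading exponents with their first coordinate deleted. Then $|A|\le k$ and $H'\subseteq A+(-A)$. In particular, every finite subset of $H$ has at most $k^2$ points. So $H$ is finite, and taking $H'=H$ proves (ii).

\subsection{Two auxiliary lemmas}

For $\bY_i=\bW_i^*+\sigma\bU_i$, let $\Phi_i$ be the vector listing $Y_{ij}$ and $Y_{ij}Y_{ik}$ for $j\le k$, and let $\bar\Phi$ be the average of the $\Phi_i$. The first lemma adapts the Fourier proof of the local limit theorem \citep[Section XV.5]{feller}.

\begin{lemma}\label{lem:llt}
Fix a coding and $\sigma>0$.
\begin{enumerate}
\item[(i)] The release can be generated from $\bar\Phi$ by a Markov kernel that does not depend on the law of the records.
\item[(ii)] If the records have law $P_n$ and $P_n\to P$ in total variation, then $\sqrt n(\bar\Phi-E_{P_n}\Phi_1)$ converges in total variation to $N(0,\Gamma)$, where $\Gamma=\Var_P(\Phi_1)$ is nonsingular.
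\item[(iii)] If every $f\in\cV$ has the same mean under $P_{\bbeta,Q}$ and $P_{\bbeta',Q'}$, then the two pairs are inseparable.
\end{enumerate}
\end{lemma}

\paragraph{Proof.} (i) The release is distributed as $\bM\bY$. If $\bY$ and $\bY'$ give the same $\bar\Phi$, then $(\mathbf 1_n,\bY)$ and $(\mathbf 1_n,\bY')$ have the same Gram matrix. So $\bY'=\mathbf O\bY$ for an orthogonal $\mathbf O$ that fixes $\mathbf 1_n$, and $\bM\mathbf O$ is distributed as $\bM$.

(ii) Write $\zeta^\top\Phi_1=\bY_1c+\bY_1\Xi\bY_1^\top$ with $\Xi$ symmetric. For $\zeta\ne0$ this is a nonconstant polynomial of a vector with a density, so $\Gamma$ is nonsingular. Diagonalizing $\Xi$ gives
\[
\big|E(e^{i\zeta^\top\Phi_1}\mid\bW_1^*=z)\big|
=\det(\bI+4\sigma^4\Xi^2)^{-1/4}
\exp\Big\{-\tfrac{\sigma^2}{2}\,c_z^\top(\bI+4\sigma^4\Xi^2)^{-1}c_z\Big\},
\]
where $c_z=c+2\Xi z^\top$. Let $\chi(\zeta)$ be the maximum of the right side over $\|z\|\le1$. It is continuous, and less than one for $\zeta\ne0$.

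For large $\|\zeta\|$ there are two cases. If $\|\Xi\|_F\ge\|\zeta\|^{1/2}$, the determinant factor is $O(\|\zeta\|^{-1/4})$. Otherwise $\|c_z\|\ge\|\zeta\|/2$, and the exponent is at most a negative multiple of $\|\zeta\|$. Hence $\chi(\zeta)=O(\|\zeta\|^{-1/4})$. So some power of $\chi$ is integrable, and $\int_{\|\zeta\|>\eta}\chi^n$ decays exponentially in $n$ for each $\eta>0$.

Let $\varphi_n$ be the characteristic function of $\Phi_1-E_{P_n}\Phi_1$ under $P_n$, so that $|\varphi_n|\le\chi$. The covariances converge to $\Gamma$ and the third moments are bounded. Taylor's theorem gives $\varphi_n(\zeta/\sqrt n)^n\to e^{-\zeta^\top\Gamma\zeta/2}$. It also gives $\eta,\eta'>0$ such that $|\varphi_n(\zeta)|\le e^{-\eta'\|\zeta\|^2}$ for $\|\zeta\|\le\eta$ and all large $n$. Together with the bound on $\chi$, this shows that the convergence holds in $L^1$. The densities converge by Fourier inversion, and Scheff\'e's lemma gives (ii).

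(iii) The mean of $\Phi_1$ is the same under the two laws. By (i) and (ii), at a fixed noise level the limit superior of the distance is at most the distance between two nonsingular Gaussian laws, which is less than one. A release with larger $\sigma$ is obtained by adding independent noise, and this cannot increase the distance. \hfill$\square$

\begin{lemma}\label{lem:match}
Suppose that, under $P_{\bbeta,Q}$, every $f\in\cV$ with $E(f\mid\bX)=0$ is almost surely zero. Here $Q$ need not satisfy Condition~\ref{c2}. Then for every $\bbeta'$ near $\bbeta$ there is a probability law $Q'=(1+g)Q$ such that every $f\in\cV$ has the same mean under $P_{\bbeta,Q}$ and $P_{\bbeta',Q'}$. Moreover, $\sup|g|\to0$ as $\bbeta'\to\bbeta$.
\end{lemma}

\paragraph{Proof.} Let the row $\phi$ be a basis of $\cV$ modulo almost sure equality, and put
\[
\bar\phi_{\bbeta'}(x)=\pi_{\bbeta'}(x)\phi(x,1)+\{1-\pi_{\bbeta'}(x)\}\phi(x,0).
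\]
These functions are uniformly bounded. The matrix $\Psi(\bbeta')=E_Q(\bar\phi_{\bbeta'}^\top\bar\phi_{\bbeta'})$ is continuous, and it is nonsingular at $\bbeta$ by assumption. Set
\[
g=(E_Q\bar\phi_{\bbeta}-E_Q\bar\phi_{\bbeta'})\,\Psi(\bbeta')^{-1}\bar\phi_{\bbeta'}^\top .
\]
Then $\sup|g|\to0$ and $E_Q\{(1+g)\bar\phi_{\bbeta'}\}=E_Q\bar\phi_{\bbeta}$. Since $\cV$ contains the constants, $E_Qg=0$. Functions that vanish almost surely under $P_{\bbeta,Q}$ also do so under $P_{\bbeta',Q'}$, so all the means agree. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:info}}\label{app:info}

Let $\phi$ be a basis of $\cV$. Let $S_Q$ be the set of $x$ for which $(x,\phi(x,0),\phi(x,1))$ lies in the support of the law of $(\bX,\phi(\bX,0),\phi(\bX,1))$. Then $Q(S_Q)=1$, and $S_Q$ depends only on the null sets of $Q$. The left side of \eqref{eq:unbiased} is continuous in this triple. So if it vanishes almost surely, it vanishes on all of $S_Q$.

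Take $H$ and $\cN$ from Lemma~\ref{lem:sumset}, applied to the restriction of $\cV$ to $S_Q$. Fix $\bbeta\notin\cN$ and write $P=P_{\bbeta,Q}$. Every member of
\[
\mathcal E=\{f\in\cV:E_P(f\mid\bX)=0\}
\]
then vanishes almost surely on $\{\bX\notin H\}$. Part (b) follows from Lemmas~\ref{lem:match} and~\ref{lem:llt}(iii). We prove (a) in three steps.

\paragraph{A submodel.} Let $s=\tX^\top\{y-\pi_{\bbeta}(\bX)\}$ be the score. Let $s^\circ$ be its componentwise projection on $\mathcal E$ in $L^2(P)$. This is also the projection of $1_H(\bX)s$, so
\[
\cI^\circ:=E(s^\circ s^{\circ\top})\preceq\cI_H .
\]
The linear map $f\mapsto E\{f(s-s^\circ)\}$ on $\cV$ vanishes on $\mathcal E$. It therefore depends only on $E(f\mid\bX)$. These conditional means form a finite-dimensional space of bounded functions. By the Riesz representation in that space, there is a bounded vector function $g$ with
\[
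E\{f\,g(\bX)\}=E\{f(s-s^\circ)\}\qquad\text{for all }f\in\cV .
\]
Taking $f=1$ gives $Eg=0$. For small $t\in\R^{p+1}$, let $P_t$ have coefficient $\bbeta+t$ and covariate law $(1-t^\top g)Q$. For $f\in\cV$, the gradient of $E_{P_t}f$ at $t=0$ is $E(fs)-E(fg)=E(fs^\circ)$.

\paragraph{Its Gaussian limit.} With $(c,\Xi)$ as in the proof of Lemma~\ref{lem:llt}, put
\[
f_\zeta(x,y)=E(\bW_1^*c+\bW_1^*\Xi\bW_1^{*\top}\mid x,y)\in\cV .
\]
Then $E(\zeta^\top\Phi_1\mid x,y)=f_\zeta+\sigma^2\tr\Xi$. So the derivative $\dot\mu$ of $t\mapsto E_{P_t}\Phi_1$ at zero satisfies $\zeta^\top\dot\mu h=E(f_\zeta\,h^\top s^\circ)$. By Lemma~\ref{lem:llt}(ii), under $P_{h/\sqrt n}$ the vector $\sqrt n(\bar\Phi-E_P\Phi_1)$ converges in total variation to $N(\dot\mu h,\Gamma)$.

Now consider $n$ independent observations from $N(E_P\Phi_1+\dot\mu t,\Gamma)$. Feed their average into the kernel of Lemma~\ref{lem:llt}(i), defined arbitrarily outside the range of $\bar\Phi$. Apply the given regular estimator and subtract $\bbeta$. The result is a randomized estimator $\hat t$ with $\sqrt n(\hat t-t)\to N(0,\bSig)$ along $t=h/\sqrt n$, for every $h$. This is impossible if $\dot\mu h=0$ for some $h\ne0$. Hence the Fisher information $\mathcal J=\dot\mu^\top\Gamma^{-1}\dot\mu$ of the Gaussian model is nonsingular.

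We use H\'ajek's convolution theorem \citep[Theorem 8.8]{vdv}. In a model that is differentiable in quadratic mean with nonsingular information $\mathcal J$, it states that a limit law of $\sqrt n(\hat t-t)$ common to all $h$ is the convolution of $N(0,\mathcal J^{-1})$ with a probability law. Randomization is covered by attaching an independent uniform variable to each observation. Thus $\bSig\succeq\mathcal J^{-1}$.

\paragraph{Two bounds on the information.} We have
\[
h^\top\mathcal Jh=\sup_{\zeta\ne0}\frac{\{E(f_\zeta\,h^\top s^\circ)\}^2}{\zeta^\top\Gamma\zeta}.
\]
Since $\zeta^\top\Gamma\zeta\ge\Var(f_\zeta)$ and $Es^\circ=0$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:J}
\mathcal J\preceq\cI^\circ\preceq\cI_H .
\end{equation}
For the second bound, let $\|z\|\le1$. Then
\[
\Var(\zeta^\top\Phi_1\mid\bW_1^*=z)=\sigma^2\|c_z\|^2+2\sigma^4\|\Xi\|_F^2,\qquad
\sup|f_\zeta|\le\|c\|+\|\Xi\|_F\le\|c_z\|+3\|\Xi\|_F .
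\]
Applying Cauchy--Schwarz and averaging over $z$ gives $\sup f_\zeta^2\le(\sigma^{-2}+5\sigma^{-4})\,\zeta^\top\Gamma\zeta$. Because $s^\circ$ vanishes outside $H$,
\[
\{E(f_\zeta\,h^\top s^\circ)\}^2\le(\sup f_\zeta^2)\,Q(H)\,h^\top\cI^\circ h .
\]
So $\mathcal J\preceq(5+\sigma^2)\sigma^{-4}Q(H)\,\cI_H$. Together with \eqref{eq:J}, this proves (a).

\subsection{Proof of Theorem~\ref{thm:width}}\label{app:width}

\paragraph{Upper bound.} Write $\kappa=\kappa(S)$. Use Theorem~\ref{thm:normal} with $H=S$, $J=\lceil\sqrt{2\kappa/(p+1)}\rceil$ and $K=\lceil\sqrt{2\kappa(p+1)}\rceil$. The point estimate needs
\[
(p+1)J+K\le2\sqrt{2\kappa(p+1)}+p+2
\]
columns. The affine dimension of $A+B$ is at most $2\kappa-2$, so $p+2\le2\kappa$. Hence $(p+2)^2\le3\kappa(p+1)$, and the bound follows from $2\sqrt2+\sqrt3<5$.

\paragraph{Lower bound.} Since $\binom{d+2}{2}<(d+3/2)^2/2$, it suffices to exclude consistency when $\kappa(S)>\binom{d+2}{2}$. We may take $S$ finite. Indeed, an infinite $S$ has a finite subset that is not contained in a hyperplane and has more than $\binom{d+2}{2}^2$ points.

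Put $S_0=S$. Given $S_j$, let $\cV_j$ be the restriction of $\cV$ to $S_j$, and apply Lemma~\ref{lem:sumset} to obtain $H_j$ and $\cN_j$. If $H_j$ is nonempty, put $S_{j+1}=S_j\setminus H_j$ and continue. The kernel of the restriction map $\cV_j\to\cV_{j+1}$ consists of the functions supported on $H_j$, so
\[
\kappa(H_j)\le\dim\cV_j-\dim\cV_{j+1}.
\]
The process stops at an index $e$ with $H_e$ empty. By subadditivity,
\[
\kappa(S\setminus S_e)\le\dim\cV\le\binom{d+2}{2}<\kappa(S).
\]
So $S_e$ is nonempty. Choose $\bbeta$ in the interior of $\Theta$ and outside $\cN_e$. Let $Q_e$ be uniform on $S_e$. Since $H_e$ is empty, Lemma~\ref{lem:match} applies to $(\bbeta,Q_e)$.

The set $S_e$ may lie in a hyperplane. Choose as few points $x_1,\ldots,x_k\in S$ as possible so that $\tilde x_1,\ldots,\tilde x_k$ and $\{\tilde x:x\in S_e\}$ together span $\R^{p+1}$. Then $k\le p$. So there are vectors $\bbeta'\ne\bbeta$, arbitrarily near $\bbeta$, with $\tilde x_i\bbeta'=\tilde x_i\bbeta$ for all $i$. If $k\ge1$, this forces $\bbeta_1'\ne\bbeta_1$. If $k=0$, choose $\bbeta'$ with $\bbeta_1'\ne\bbeta_1$.

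Take $Q_e'$ from Lemma~\ref{lem:match}, and put
\[
Q=\frac{Q_e+\sum_i\delta_{x_i}}{k+1},\qquad Q'=\frac{Q_e'+\sum_i\delta_{x_i}}{k+1}.
\]
Both $(\bbeta,Q)$ and $(\bbeta',Q')$ satisfy Conditions~\ref{c1}--\ref{c2}, and they give the same mean to every $f\in\cV$. By Lemma~\ref{lem:llt}(iii) they are inseparable, which completes the proof.

\subsection{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

For (a), the set $H$ in Theorem~\ref{thm:info} has at most $\binom{d+2}{2}^2\le9d^4$ points. So $Q(H)\le9c_0q$. Also $\cI_H\preceq\frac14(p+1)Q(H)\bI$. The claim follows from Theorem~\ref{thm:info}(a) and $\sigma\le\sigma_1$.

For (b), all implied constants depend only on $(p,\Theta,c_0,\sigma_1)$. Put
\[
\lambda=\Big\lfloor\Big\{\frac{d}{4(p+1)}\Big\}^{1/p}\Big\rfloor\ge2,\qquad
\ell'=\min(\ell,\lambda^4),\qquad
\tau=\frac{1}{\ell-1}\Big\lfloor\frac{\ell-1}{\ell'-1}\Big\rfloor,
\]
and let $H=\{0,\tau,\ldots,(\ell'-1)\tau\}^p\subseteq S$. Then $Q(H)\asymp q$ and $(\ell'-1)\tau\ge1/2$. Under the uniform law on $H$, the coordinates are independent, lie in $[0,1]$, and have variance at least $1/48$. Hence the least eigenvalue of $E\{1_H(\bX)\tX^\top\tX\}$ is at least a constant times $q$.

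Write each coordinate of $x/\tau$ with four digits in base $\lambda$. This gives $x=z_1+z_2+z_3+z_4$, where $z_i$ is the contribution of the $i$th digits. As $x$ ranges over $H$, the vector $z_i$ ranges over a set $Z_i\subset[0,1]^p$ with $|Z_i|\le\lambda^p$. Take $a(x)=z_1+z_2$ and $b(x)=z_3+z_4$, with $A=Z_1+Z_2$ and $B=Z_3+Z_4$.

Index the rows of the array by the disjoint union of $Z_1$ and $Z_3$, and its columns by that of $Z_2$ and $Z_4$. The case labels fill $Z_1\times Z_2$, and the control labels fill $Z_3\times Z_4$. The width is at most $4(p+1)\lambda^p\le d$.

It remains to choose bases for which $\|\bT\|_F$ does not grow with the width. For $z\in\R^p$, let $\epsilon(z)$ be the square-summable sequence $(z^\alpha/\sqrt{\alpha!})$, indexed by multi-indices $\alpha$. Then $\langle\epsilon(z),\epsilon(z')\rangle=e^{zz'^\top}$. Distinct points have linearly independent images, because distinct exponentials are linearly independent. Identify the span of $\epsilon(Z_i)$ isometrically with $\R^{|Z_i|}$. Let $t_i(\gamma)$ be the projection of $\epsilon(\gamma^\top)$ on this span, so that
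\[
\langle\epsilon(z),t_i(\gamma)\rangle=e^{z\gamma}\quad(z\in Z_i),\qquad \|t_i(\gamma)\|\le e^{\|\gamma\|^2/2}.
\]
Put $\omega=\{2(p+1)e^p\}^{-1/2}$. Let the $u_j$ be the vectors $\omega\epsilon(z)$ in the orthogonal direct sum of the first and third spans. Define the $v_k$ in the same way from the second and fourth spans. Then $\|\psi\|\le1$, and
\[
\bT(\bbeta)=\omega^{-2}\operatorname{diag}\big\{t_1(-\bbeta_1)^\top t_2(-\bbeta_1),\ -e^{\beta_0}\,t_3(\bbeta_1)^\top t_4(\bbeta_1)\big\}.
\]
Thus $\|\bT(\bbeta)\|_F\le\omega^{-2}(1+e^{\beta_0})e^{\|\bbeta_1\|^2}$, which is bounded on $\Theta$.

The weights $w$ are bounded and $\tr\bG\le Q(H)$. So \eqref{eq:Omega} gives $\|\bOm\|=O(q+\sigma^2q+\sigma^4)=O(q+\sigma^4)$. The factor $\pi_{\bbeta}(x)e^{-a(x)\bbeta_1}$ is bounded below, so $\|\bD^{-1}\|=O(q^{-1})$. Therefore $\|\bD^{-1}\bOm\bD^{-1}\|=O(v)$, as required.

\subsection{Proof of Proposition~\ref{prop:eff}}\label{app:eff}

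By \eqref{eq:J}, if a regular estimator exists, then $\cI^\circ$ is nonsingular and $\bSig\succeq(\cI^\circ)^{-1}$. The matrix $\cI^\circ$ does not depend on $\sigma$, and $\cI^\circ\preceq\cI_S$. So it suffices to show that $\cI^\circ\ne\cI_S$ for almost every $\bbeta$.

Equality forces $s=s^\circ$. Hence $y-\pi_{\bbeta}(x)$ belongs to $\cV$, viewed as a space of functions on $S\times\{0,1\}$. Suppose that this holds for all $\bbeta$ in a set $\mathcal B$ of positive measure. Then $\cV$ contains $\pi_{\bbeta}-\pi_{\bbeta'}$ for all $\bbeta,\bbeta'\in\mathcal B$.

These differences span $\R^S$. Indeed, if $(c_x)$ is orthogonal to all of them, then the analytic function $\sum_xc_x\pi_{\bbeta}(x)$ is constant on $\mathcal B$, and hence everywhere. Fix $\bbeta_1$ so that the numbers $x\bbeta_1$ are distinct, and put $t=e^{\beta_0}$. The terms $\pi_{\bbeta}(x)=t/(t+e^{-x\bbeta_1})$ have distinct poles in $t$, so every $c_x$ is zero.

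Thus $\cV$ contains every function of $x$, and it also contains $y$. Its dimension is at least $N+1$, which contradicts $\binom{d+2}{2}\le N$.

\begin{thebibliography}{99}

\bibitem[Dexter et al.(2024)]{dexter}
Dexter, G., Drineas, P., and Khanna, R. (2024). The space complexity of approximating logistic loss. arXiv:2412.02639.

\bibitem[Ding et al.(2020)]{ding20}
Ding, A.~A., Miao, G., and Wu, S.~S. (2020). On the privacy and utility properties of triple matrix-masking. \emph{Journal of Privacy and Confidentiality}, 10(2).

\bibitem[Ding et al.(2022)]{ding22}
Ding, A.~A., Wu, S.~S., Miao, G., and Chen, S. (2022). Reducing noise level in differential privacy through matrix masking. arXiv:2201.04211.

\bibitem[Dwork and Roth(2014)]{dwork}
Dwork, C. and Roth, A. (2014). The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9:211--407.

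\bibitem[Erd\H{o}s and Newman(1977)]{erdos}
Erd\H{o}s, P. and Newman, D.~J. (1977). Bases for sets of integers. \emph{Journal of Number Theory}, 9:420--425.

\bibitem[Feller(1971)]{feller}
Feller, W. (1971). \emph{An Introduction to Probability Theory and Its Applications}, volume II, 2nd edition. Wiley.

\bibitem[Friedman et al.(2000)]{friedman}
Friedman, J., Hastie, T., and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. \emph{Annals of Statistics}, 28:337--407.

\bibitem[Haggstrom(1983)]{haggstrom}
Haggstrom, G.~W. (1983). Logistic regression and discriminant analysis by ordinary least squares. \emph{Journal of Business \& Economic Statistics}, 1:229--238.

\bibitem[Huggins et al.(2017)]{huggins}
Huggins, J.~H., Adams, R.~P., and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. arXiv:1709.09216.

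\bibitem[Kaveh and Khovanskii(2012)]{kaveh}
Kaveh, K. and Khovanskii, A.~G. (2012). Newton--Okounkov bodies, semigroups of integral points, graded algebras and intersection theory. \emph{Annals of Mathematics}, 176:925--978.

\bibitem[Limpoco et al.(2025)]{limpoco}
Limpoco, L., Faes, C., and Hens, N. (2025). Federated mixed effects logistic regression based on one-time shared summary statistics. \emph{Biometrical Journal}, 67(5):e70080.

\bibitem[Munteanu et al.(2018)]{munteanu}
Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D.~P. (2018). On coresets for logistic regression. arXiv:1805.08571.

\bibitem[Nghiem et al.(2024)]{nghiem}
Nghiem, L.~H., Ding, A.~A., and Wu, S.~S. (2024). Logistic regression model for differentially-private matrix masking data. arXiv preprint.

\bibitem[Ray Choudhury et al.(2026)]{ray}
Ray Choudhury, J., Verchand, K.~A., Samworth, R.~J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

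\bibitem[Tan(2019)]{tan}
Tan, Z. (2019). On doubly robust estimation for logistic partially linear models. \emph{Statistics \& Probability Letters}, 155:108577.

\bibitem[Ting et al.(2008)]{ting}
Ting, D., Fienberg, S.~E., and Trottini, M. (2008). Random orthogonal matrix masking methodology for microdata release. \emph{International Journal of Information and Computer Security}, 2:86--105.

\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Whitaker et al.(2021)]{whitaker}
Whitaker, T., Beranger, B., and Sisson, S.~A. (2021). Logistic regression models for aggregated data. \emph{Journal of Computational and Graphical Statistics}, 30:1049--1067.

\bibitem[Wong et al.(2021)]{wong}
Wong, J., Forsell, E., Lewis, R., Mao, T., and Wardrop, M. (2021). You only compress once: optimal data compression for estimating linear models. arXiv:2102.11297.

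\end{thebibliography}
\end{document}
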